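# On the Time Derivative of the KL Divergence for Langevin Annealing without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q_t$ be the density of the diffusion $\mathrm dX_t=\nabla\log p_t(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$. The formula for $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(q_t|p_t)$ is known when the score $\nabla\log p_t$ is Lipschitz and dissipative and $\partial_t\log p_t$ grows at most quadratically. We remove all three conditions. Assuming only $\nabla\sqrt p\in L^2_{loc}$ and $\partial_tp\in L^1_{loc}$, we prove the integrated formula as an identity in $[0,\infty]$ for every solution whose drift is square integrable along almost every path. The target may vanish, the drift may be singular, and the initial law is arbitrary. Hence the formula holds with finite terms exactly when the initial divergence is finite and $(\partial_t\log p)^-q$ is integrable. We show that this condition also rules out explosion. The results extend to inexact scores and transported targets, and examples show that the integrability exponents cannot be lowered.

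**Keywords:** Langevin diffusion, annealing, relative entropy, Fokker–Planck equation, singular drift.

## 1 Introduction

Fix $T>0$ and put $Q=(0,T)\times\mathbb R^d$ and $Q_R=(0,T)\times B_R$. Given target distributions $\pi_t=p_t\,\mathrm dx$ and a Borel vector field $a$, we study the stochastic differential equation

$$
\mathrm dX_t=a_t(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0\sim\mu_0. \tag{1}
$$

Annealed Langevin dynamics is the case $a=\nabla\log p$. Other choices of $a$ account for errors in the score or for an added transport term. The targets are subject to the following conditions.

**Assumption 1.** The curve $[0,T]\ni t\mapsto p_t$ of probability densities is continuous in $L^1(\mathbb R^d)$. There are a function $g$ and a vector field $w$ such that, for every $R>0$:

- *Local Fisher information:* $\nabla\sqrt p\in L^2(Q_R)$.
- *Evolution in time:* $\partial_tp+\nabla\cdot(pw)=gp$ in distributions on $Q$, and $\int_{Q_R}(|g|+|w|^2)\,p<\infty$.
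- *Transport at infinity:* $\int_Q\frac{|w|}{1+|x|}\,p<\infty$.

The main case is $w=0$. The last condition is then void, and the second says that $\partial_tp\in L^1(Q_R)$, with $g=\partial_t\log p$. For instance, every positive $C^1$ family of probability densities on $[0,T]\times\mathbb R^d$ is admissible, whatever its tails. We write $b=\nabla\log p=2\nabla\sqrt p/\sqrt p$ on $\{p>0\}$ and $b=0$ elsewhere.

Let $A_t=\int_0^t|a_r(X_r)|^2\mathrm dr$. By a *solution* of (1) we mean a weak solution on $[0,T]$ with $A_T<\infty$ almost surely. This requirement is automatic for locally bounded $a$, and we never require $A_T$ to have finite expectation.

Let $\mathbb W$ be the law of $X_0+\sqrt2W$ on path space, with expectation $\mathbb E$. Under $\mathbb W$ define the supermartingale

$$
Z_t=\mathbb 1_{\{A_t<\infty\}}\exp\Big(\frac12\int_0^ta_r(X_r)\cdot\mathrm dX_r-\frac14A_t\Big).
$$

It is classical that a solution exists if and only if $\mathbb EZ_T=1$, and that its law is then $Z_T\mathbb W$. This is Girsanov's theorem, localized at the times when $A$ reaches $N\in\mathbb N$; see [17, Chapter 7].

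Whether or not a solution exists, the measure $\varphi\mapsto\mathbb E[Z_t\varphi(X_t)]$ has a density $q_t$ for $t>0$. It describes the diffusion killed when $A$ becomes infinite, which for locally bounded $a$ is the explosion time. If a solution exists, $q_t$ is the density of the law $\mu_t$ of $X_t$.

No regularity of $q$ is assumed. On $\{q>0\}$ we let $\nabla\log q$ denote the approximate gradient in $x$. Its existence for solutions is part of Theorem 1. It equals $\nabla q/q$ whenever $q_t\in W^{1,1}_{loc}$; see [9, Section 6.1].

## 2 Main result

For $a=b$ and $w=0$, a formal use of the Fokker–Planck equation gives

$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t|\pi_t)=-\int\Big|\nabla\log\frac{q_t}{p_t}\Big|^2q_t\,\mathrm dx-\int q_t\,\partial_t\log p_t\,\mathrm dx. \tag{2}
$$

This formula underlies the convergence analyses in [7, 20]. Habring [12] proved it for almost every $t$; see also Habring and Zach [13, Lemma 4.2]. They assume that $\nabla\log p_t$ is uniformly Lipschitz and uniformly dissipative, and that $\partial_t\log p_t$ grows at most quadratically. (We read the hypotheses of [12] as conditions on $\log p_t$, as they are stated in [13].)

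Several related results allow less regular coefficients.

- For a fixed reversible reference process and a path law of finite relative entropy, entropy identities follow by time reversal [11, 5, 4].
- For time-dependent potentials, gradient flow methods give energy identities under convexity assumptions [10].
- For two Fokker–Planck equations with locally bounded drifts, Bogachev, Röckner and Shaposhnikov [2] prove an entropy inequality under global integrability conditions.

Our first theorem needs no convexity, no local boundedness and no finiteness of any entropy or expected energy. Put

$$
h=a-b-w,\qquad \xi=\nabla\log q-b,
$$

so that $h=0$ in the setting of (2). Integrals involving $\xi$, $h$ or $g$ extend only over the set where both densities are positive.

**Theorem 1.** *Let Assumption 1 hold and let $X$ be a solution of (1) with any initial law. Then $\nabla\log q$ exists a.e. on $\{q>0\}$, and for all $0\le s<t\le T$*

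$$
\mathrm{KL}(\mu_t|\pi_t)+\int_s^t\!\!\int\Big(\Big|\xi-\frac h2\Big|^2+g^+\Big)q
=\mathrm{KL}(\mu_s|\pi_s)+\int_s^t\!\!\int\Big(\frac{|h|^2}4+g^-\Big)q \tag{3}
$$

*as an identity in $[0,\infty]$. If either side is finite, then $r\mapsto\mathrm{KL}(\mu_r|\pi_r)$ is absolutely continuous on $[s,t]$, and for a.e. $r$*

$$
\frac{\mathrm d}{\mathrm dr}\mathrm{KL}(\mu_r|\pi_r)=-\int|\xi_r|^2q_r+\int h_r\cdot\xi_r\,q_r-\int g_rq_r, \tag{4}
$$

*where all three terms are integrable in time.*

For $a=b$ and $w=0$, formula (2) therefore holds on $[s,t]$ as soon as

$$
\mathrm{KL}(\mu_s|\pi_s)<\infty\qquad\text{and}\qquad\int_s^t\!\!\int(\partial_r\log p)^-q<\infty .
$$

These conditions cannot be weakened, since they are needed for the terms of the integrated formula to be finite.

In [12, 13] the growth conditions also guarantee that the process exists. Our second theorem shows that they are unnecessary for this purpose too. Let $f=g^-+|h|^2/4$ on $\{p>0\}$ and $f=0$ elsewhere.

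**Theorem 2.** *Let Assumption 1 hold and let $\mathrm{KL}(\mu_0|\pi_0)<\infty$. Suppose that $\int_{Q_R}|a|^2p<\infty$ for all $R$, which is automatic for $a=b$. Consider the following statements.*

1. *There is a positive $\Lambda\in L^1(0,T)$ with $\int\exp(f_t/\Lambda_t)\,\mathrm d\pi_t\le2$ for a.e. $t$.*
2. *The density of the killed diffusion satisfies $\int_Qfq<\infty$.*
3. *Equation (1) has a solution, and both sides of (3) are finite on $[0,T]$.*

*Then $1\Rightarrow2\Leftrightarrow3$. Under statement 1,*

$$
\mathrm{KL}(\mu_t|\pi_t)+3\le\big(\mathrm{KL}(\mu_0|\pi_0)+3\big)\exp\Big(\int_0^t\Lambda_r\,\mathrm dr\Big).
$$

Statement 1 does not involve the unknown density. The case $f=0$ corresponds to the classical constructions of diffusions with prescribed marginals or a prescribed invariant measure, due to Carlen [3], Meyer and Zheng [18], and Cattiaux and Léonard [6]. For time-dependent gradient drifts, Krylov and Röckner [14] prove non-explosion of strong solutions under pointwise bounds involving the time derivative and the Laplacian of the potential. Theorem 2 concerns weak solutions and needs no second derivatives.

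The proofs use renormalization in the sense of DiPerna and Lions [8], applied to a variant of Lee's skew divergence [15]. Step 2 localizes the usual Fisher information estimate [1, Section 7.4]. To handle drifts of infinite expected energy, we condition the process on increasing sets of paths and use the identity itself to compare the conditioned laws with one another.

### Proof of Theorem 1

**Step 1: Continuity in time.** Let $Y\ge0$ be an adapted process that is continuous as a curve in $L^1(\mathbb W)$, and set $\nu_t(\varphi)=\mathbb E[Y_t\varphi(X_t)]$. Let $k_t$ be the density of $\sqrt2W_t$. For $t>0$, the measure $\nu_t$ has the density $\rho_t=\mathbb E[Y_t\,|\,X_t=\cdot\,]\,(\mu_0*k_t)$. Jensen's inequality and the Markov property give

$$
\|\rho_t\|_2^2\le\|k_t\|_\infty\,\mathbb EY_t^2,\qquad
\|\rho_t-\nu_s*k_{t-s}\|_1\le\mathbb E|Y_t-Y_s|\quad(s<t).
$$

Taking $s$ slightly smaller than a given positive time shows that $t\mapsto\rho_t$ is continuous in $L^1$ on $(0,T]$. Let $\rho_0$ be the density of the absolutely continuous part of $\nu_0$. Since $\nu_0*k_t\to\rho_0$ a.e., we also have $\rho_t\to\rho_0$ locally in measure as $t\to0$.

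In Steps 2–4 we consider any $\rho\ge0$ in $L^2_{loc}(Q)$ such that $t\mapsto\rho_t$ is continuous locally in measure on $[0,T]$ and

$$
\partial_t\rho=\Delta\rho-\nabla\cdot(c\rho)-\kappa\rho,\qquad\int_Q|c|^2\rho<\infty,\qquad0\le\kappa\in L^\infty(Q). \tag{5}
$$

In these three steps, $\xi$ and $h$ stand for $\nabla\log\rho-b$ and $c-b-w$.

**Step 2: Mollification and local Fisher information.** Let $\phi_n$ be standard mollifiers in space and time. On compact subsets of $Q$ put $\rho_n=\rho*\phi_n+1/n$. For a function or vector field $v$, define $v_n=((\rho v)*\phi_n)/\rho_n$. By Cauchy–Schwarz,

$$
\rho_n|v_n|^2\le(\rho|v|^2)*\phi_n .
$$

If $\sqrt\rho\,v\in L^2_{loc}(Q)$, the right-hand side converges in $L^1_{loc}$ and a.e., and its limit vanishes on $\{\rho=0\}$. Generalized dominated convergence gives

$$
\sqrt{\rho_n}\,v_n\to\sqrt\rho\,v\quad\text{in }L^2_{loc}(Q)\text{ and a.e.} \tag{6}
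$$

The smooth positive function $\rho_n$ solves the equation in (5) with coefficients $c_n,\kappa_n$. Multiply it by $\psi^2\log\rho_n$, where $\psi\in C_c^\infty(Q)$, and integrate:

$$
\begin{aligned}
\int\psi^2\frac{|\nabla\rho_n|^2}{\rho_n}={}&\int(\rho_n\log\rho_n-\rho_n)(\partial_t+\Delta)\psi^2-\int\psi^2\kappa_n\rho_n\log\rho_n\\
&+\int c_n\cdot\big(\psi^2\nabla\rho_n+2\psi\rho_n\log\rho_n\,\nabla\psi\big).
\end{aligned}
$$

By Young's inequality and $z\log^2z\le C(1+z^2)$, the left-hand side is at most $C\int_{\operatorname{supp}\psi}(1+\rho_n^2+\rho_n|c_n|^2)$. This is bounded in $n$. Hence

$$
\nabla\sqrt\rho\in L^2_{loc}(Q). \tag{7}
$$

**Step 3: A truncated chain rule.** Fix $\delta\in(0,1]$. For $\rho,p>0$ define

$$
\sigma=\frac p{p+\delta\rho},\qquad F(\rho,p)=\rho\log(1-\sigma),\qquad G=\partial_\rho F=\log(1-\sigma)+\sigma .
$$

Then $\partial_pF=-(1-\sigma)/\delta$ and $p\,\partial_pF=F-\rho G=-\sigma\rho$. The power series of the logarithm gives $|G|\le\sigma|\log(1-\sigma)|$, and we have $|\log(1-\sigma)|\le\sigma/\sqrt{1-\sigma}$. It follows that

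$$
\rho|G|\le|F|\le\frac p\delta,\qquad\sigma\rho\le\frac p\delta,\qquad\rho G^2\le\frac{\sigma^2p}\delta,\qquad\frac{\sigma^2\rho}p=\frac{\sigma(1-\sigma)}\delta. \tag{8}
$$

The functions $F$, $\rho G$, $\sqrt\rho\,G$ and $\sigma\rho$ extend continuously by zero to $\{\rho p=0\}$.

Put $v=c-\nabla\log\rho$. Then $\partial_t\rho+\nabla\cdot(\rho v)=-\kappa\rho$, and $\sqrt\rho\,v\in L^2_{loc}(Q)$ by (7). We claim that, in distributions on $Q$,

$$
\partial_tF+\nabla\cdot\big(\rho G\,v+p\,\partial_pF\,w\big)=\sigma^2\rho\,\xi\cdot(v-w)+\partial_pF\,pg-\kappa\rho G. \tag{9}
$$

For smooth positive densities this is the chain rule, because $\nabla G=\sigma^2\xi$ and $p\nabla\partial_pF=-\sigma^2\rho\,\xi$.

In general, mollify $\rho,v,\kappa$ as in Step 2, and mollify $p,w,g$ in the same way with weight $p$. Then (9) holds for the mollified quantities. By (6), the four fields

$$
\sqrt{\rho_n}\,v_n,\qquad\sqrt{\rho_n}\,\nabla\log\rho_n,\qquad\sqrt{p_n}\,w_n,\qquad\sqrt{p_n}\,\nabla\log p_n
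$$

converge in $L^2_{loc}$, and their limits vanish on $\{\rho=p=0\}$. Outside this set, $\sigma_n\to\sigma$ a.e.

By the last relation in (8), the fields $\sigma_n\sqrt{\rho_n}\,\xi_n$ and $\sigma_n\sqrt{\rho_n}(v_n-w_n)$ are combinations of these four, with bounded continuous functions of $\sigma_n$ as coefficients. They therefore converge in $L^2_{loc}$. This settles the first term on the right of (9).

By (8) and generalized dominated convergence, $F_n$ and $\kappa_n\rho_nG_n$ converge in $L^1_{loc}$, while $\sqrt{\rho_n}\,G_n$ and $\sqrt{p_n}\,(\partial_pF)_n$ converge in $L^2_{loc}$. Finally, $p_ng_n\to pg$ in $L^1_{loc}$ and $(\partial_pF)_n$ is bounded. Thus every term converges. All limits vanish on $\{\rho p=0\}$, and (9) follows.

Since $v-w=h-\xi$, we can rewrite (9) as

$$
\partial_tF+\nabla\cdot\big(Fw+\rho G(h-\xi)\big)=-\sigma^2\rho\Big|\xi-\frac h2\Big|^2+\sigma^2\rho\,\frac{|h|^2}4-\sigma\rho g-\kappa\rho G. \tag{10}
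$$

**Step 4: Removing the cutoffs.** Let $\chi\ge0$ be smooth and radially nonincreasing, equal to $1$ on $B_1$ and supported in $B_2$. For $R\ge1$ put $\chi_R=\chi(\cdot/R)$ and

$$
\Phi_R(t)=\int\chi_R^2F(\rho_t,p_t),\quad
D_R=\int_s^t\!\!\int\chi_R^2\sigma^2\rho\Big|\xi-\frac h2\Big|^2,\quad
E_R=\frac14\int_s^t\!\!\int\chi_R^2\sigma^2\rho|h|^2 .
$$

The function $\Phi_R$ is continuous on $[0,T]$, because $|F|\le p/\delta$ and $p_t$ is continuous in $L^1$. By (8), $E_R$ and $\iint\chi_R^2\sigma\rho|g|$ are finite, even for $s=0$ and $t=T$.

Test (10) with $\chi_R^2$ on $(s,t)$, where $0<s<t<T$. By (8), Cauchy–Schwarz and $\int_Qp=T$, the two flux terms satisfy

$$
\iint|\nabla\chi_R^2|\,|Fw|\le\frac C\delta\int_{Q\setminus Q_R}\frac{|w|\,p}{1+|x|},
$$

$$
\iint|\nabla\chi_R^2|\,\rho|G|\,|h-\xi|\le\frac CR\sqrt{\frac T\delta}\,\big(\sqrt{D_R}+\sqrt{E_R}\big).
$$

Hence there are numbers $\theta_R\to0$, independent of $\rho,c,\kappa,s,t$, such that

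$$
\Big|\Phi_R(t)-\Phi_R(s)+D_R-E_R+\iint\chi_R^2\sigma\rho g\Big|\le\theta_R(1+D_R+E_R)+\frac1\delta\iint\chi_R^2\kappa p. \tag{11}
$$

Once $\theta_R\le1/2$, this bounds $D_R$ uniformly in $s$ and $t$. So (11) extends to all $0\le s<t\le T$.

With $u=\rho/p$ on $\{p>0\}$, define

$$
H_\delta(t)=\int F(\rho_t,p_t)+\log\frac1\delta=\int u_t\log\frac{u_t}{1+\delta u_t}\,\mathrm d\pi_t+\Big(1-\int u_t\,\mathrm d\pi_t\Big)\log\frac1\delta. \tag{12}
$$

The first integrand on the right is at least $-1$ and increases as $\delta\downarrow0$. Thus, if $\rho_t$ is the density of the absolutely continuous part of a probability measure $\nu_t$, then $H_\delta(t)\uparrow\mathrm{KL}(\nu_t|\pi_t)$. This includes the case $\nu_t\not\ll\pi_t$.

Now suppose that this is so for every $t$, and that $\kappa=0$. Estimate (11) consists of two inequalities. In both, collect the terms $(1\mp\theta_R)D_R$ and $g^+$ on the left, and the terms $(1\pm\theta_R)E_R$ and $g^-$ on the right. Monotone convergence as $R\to\infty$ yields

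$$
H_\delta(t)+\int_s^t\!\!\int\Big(\sigma^2\Big|\xi-\frac h2\Big|^2+\sigma g^+\Big)\rho=H_\delta(s)+\int_s^t\!\!\int\Big(\sigma^2\frac{|h|^2}4+\sigma g^-\Big)\rho,
$$

with the value $+\infty$ allowed. As $\delta\downarrow0$ we have $\sigma\uparrow1$ on $\{p>0\}$. A second use of monotone convergence gives

$$
\text{identity (3), with }(\nu,\rho,c)\text{ in place of }(\mu,q,a). \tag{13}
$$

**Step 5: Conditioning.** Let $P=Z_T\mathbb W$ be the law of the solution, and define

$$
\Omega_N=\Big\{A_T+Z_T+\sup_t|X_t|\le N\Big\},\qquad m_N=P(\Omega_N)\uparrow1 .
$$

Consider only $N$ with $m_N\ge1/2$. The conditioned law $P^N=P(\,\cdot\,|\Omega_N)$ satisfies $\mathrm{KL}(P^N|P)=\ell_N:=\log(1/m_N)\downarrow0$.

We use Girsanov's theorem under finite entropy [16] in the following form. If $P$ solves (1) and $\mathrm{KL}(P'|P)<\infty$, there is an adapted process $\beta$ such that

$$
\mathrm dX_t=(a_t(X_t)+\beta_t)\,\mathrm dt+\sqrt2\,\mathrm dW'_t,\qquad E_{P'}\int_0^T|\beta_t|^2\mathrm dt\le4\,\mathrm{KL}(P'|P),
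$$

where $W'$ is a Brownian motion under $P'$.

Apply this to $P'=P^N$, and set $\eta^N_t(x)=E_{P^N}[\beta_t\,|\,X_t=x]$. Let $\mu^N_t$ be the marginals of $P^N$, with densities $\rho^N_t$. By Itô's formula and $A_T\le N$, the density $\rho^N$ satisfies (5) with

$$
c=c^N:=a+\eta^N,\qquad\kappa=0,\qquad\|\eta^N\|_{L^2(\rho^N)}\le2\sqrt{\ell_N}. \tag{14}
$$

The martingale of densities of $P^N$ with respect to $\mathbb W$ is bounded, and it is continuous because the filtration is Brownian. Step 1 therefore gives the remaining hypotheses of Steps 2–4. So (7) and (13) hold for $\rho^N$.

Note also that $\rho^N_t$ is supported in $\overline B_N$, and that $q^N:=m_N\rho^N\uparrow q$ a.e.

**Step 6: Convergence of the scores.** Let $M\ge N$ and $[s,t]\subset(0,T)$. By (7) and compact support, $\rho^M$ itself satisfies Assumption 1 on $[s,t]$, with $g=0$ and $w=c^M-\nabla\log\rho^M$. We apply (13) to $\rho^N$ with this target.

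The corresponding field $h$ is $\eta^N-\eta^M$. Since $\rho^N\le(m_M/m_N)\rho^M\le2\rho^M$, the divergence at time $s$ is at most $\ell_N$, and (14) gives $\|h\|_{L^2(\rho^N)}\le5\sqrt{\ell_N}$. Thus (13) implies $\|\xi\|\le\sqrt{\ell_N}+\|h\|\le6\sqrt{\ell_N}$ in $L^2(\rho^N)$ on $(s,t)$. Letting $s\downarrow0$ and $t\uparrow T$, we obtain

$$
\int_Q|\nabla\log q^N-\nabla\log q^M|^2q^N\le36\,\ell_N. \tag{15}
$$

To identify the limit as $M\to\infty$, fix $L\ge N$. For $M\ge L$ put $y^M=\min(\sqrt{q^M},2\sqrt{q^L})$. Then

$$
|\nabla y^M|\le\sqrt{q^L}\,\big(|\nabla\log q^M|+|\nabla\log q^L|\big).
$$

This is bounded in $L^2_{loc}(Q)$, by (7) and by (15) with $L$ in place of $N$. Consequently $y=\min(\sqrt q,2\sqrt{q^L})$ has a gradient in $L^2_{loc}(Q)$, and $\nabla y^M\rightharpoonup\nabla y$ weakly there.

On the set $S_L=\{q<4q^L\}$ we have $y=\sqrt q$ and $y^M=\sqrt{q^M}$. These sets increase to $\{q>0\}$ up to a null set. A Sobolev function is approximately differentiable a.e., and the approximate gradient is local. Hence $\nabla\log q$ exists a.e. on $\{q>0\}$, and it equals $2\nabla y/y$ on $S_L$. Moreover, on $S_L$,

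$$
\sqrt{q^N}\,\nabla\log q^M=2\sqrt{q^N/q^M}\;\nabla y^M\rightharpoonup\sqrt{q^N}\,\nabla\log q,
$$

because the factor $\sqrt{q^N/q^M}$ is at most $1$ and converges a.e. We use weak lower semicontinuity in (15) on $S_L$ and then let $L\to\infty$. This gives

$$
\int_Q|\nabla\log q^N-\nabla\log q|^2q^N\le36\,\ell_N. \tag{16}
$$

**Step 7: Conclusion.** Return to the target $p$. Write (13) for $\rho^N$ and multiply it by $m_N$. The fields that occur are $\xi^N=\nabla\log q^N-b$ and $h^N=h+\eta^N$.

By (14) and (16), the norms of $\xi^N-\xi$ and $h^N-h$ in $L^2(q^N)$ tend to zero. Since $q^N\uparrow q$, the triangle inequality and monotone convergence give

$$
\iint\Big|\xi^N-\frac{h^N}2\Big|^2q^N\to\iint\Big|\xi-\frac h2\Big|^2q,\qquad\iint|h^N|^2q^N\to\iint|h|^2q,
$$

whether or not the limits are finite. Likewise $\iint g^\pm q^N\uparrow\iint g^\pm q$.

For each $r\in[0,T]$ we have $m_N\mu_r^N\uparrow\mu_r$. If $\mu_r\not\ll\pi_r$, then $\mathrm{KL}(\mu^N_r|\pi_r)=\infty$ for large $N$. Otherwise $u^N=m_N\,\mathrm d\mu^N_r/\mathrm d\pi_r$ increases to $\mathrm d\mu_r/\mathrm d\pi_r$, and

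$$
m_N\mathrm{KL}(\mu_r^N|\pi_r)=\int u^N\log u^N\,\mathrm d\pi_r+m_N\ell_N\to\mathrm{KL}(\mu_r|\pi_r).
$$

Here we use monotone convergence for the positive part and bounded convergence for the negative part. This proves (3).

If the two sides of (3) are finite, then $\xi,h\in L^2(q)$ and $g\in L^1(q)$ on $(s,t)$. Applying (3) on $[s,r]$ and expanding the square gives absolute continuity and (4). ∎

### Proof of Theorem 2

The implication $3\Rightarrow2$ is immediate. For the other two we first prove an estimate for the killed diffusion.

**Approximation.** For $\varepsilon>0$ and $n\in\mathbb N$ let $a^n=a\mathbb 1_{\{|a|^2\le n\}}$ and $\kappa=\varepsilon\min(|a|^2,n)$. Put $K_t=\int_0^t\kappa_r(X_r)\,\mathrm dr$ and

$$
Y_t=\exp\Big(\frac12\int_0^ta^n_r(X_r)\cdot\mathrm dX_r-\frac14\int_0^t|a^n_r(X_r)|^2\mathrm dr-K_t\Big).
$$

Since $a^n$ and $\kappa$ are bounded, $Y$ is continuous and bounded in $L^2(\mathbb W)$. By Step 1 and Itô's formula, the associated density $\rho$ satisfies all hypotheses of Steps 2–4, with $c=a^n$.

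Let $\gamma=1+2\varepsilon$. Because $\frac{\gamma^2-\gamma}4|a^n|^2\le\frac\gamma2\kappa$, comparison with the stochastic exponential of $\frac\gamma2\int a^n\cdot\mathrm dX$ gives

$$
\mathbb E\big[\big(Y_t\exp(K_t/2)\big)^\gamma\big]\le1 .
$$

So $Y_t$ is uniformly integrable in $n$. On $\{A_t<\infty\}$ it converges in probability to $Z_t\exp(-\varepsilon A_t)$. On $\{A_t=\infty\}$ we have $K_t\uparrow\infty$, so $Y_t\to0$ in $L^1$ there by Hölder's inequality. Letting first $n\to\infty$ and then $\varepsilon\to0$, we find $Y_t\to Z_t$ in $L^1(\mathbb W)$. Hence $\rho_t\to q_t$ in $L^1(\mathbb R^d)$ for every $t>0$.

**The entropy estimate.** Take $R$ with $\theta_R\le1/2$. In (11) with $s=0$, discard $(1-\theta_R)D_R$ and the term with $g^+$, and use $\sigma^2\le\sigma$:

$$
\Phi_R(t)\le\Phi_R(0)+\theta_R+(1+\theta_R)\int_0^t\!\!\int\chi_R^2\,\sigma\rho\Big(g^-+\frac{|h+a^n-a|^2}4\Big)+\frac\varepsilon\delta\int_Q\chi_R^2|a|^2p .
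$$

Both $|F|$ and $\sigma\rho$ are at most $p/\delta$, and $(|g|+|h|^2+|a|^2)p$ is integrable on $Q_{2R}$. Dominated convergence therefore lets us send $n\to\infty$ and then $\varepsilon\to0$. Finally let $R\to\infty$.

With $u=q/p$, $y=u/(1+\delta u)$ and $H_\delta$ defined by (12) for $\rho=q$, the result is

$$
H_\delta(t)\le\mathrm{KL}(\mu_0|\pi_0)+\int_0^t\!\!\int f_ry_r\,\mathrm d\pi_r\,\mathrm dr. \tag{17}
$$

**Statement 2 implies statement 3.** We have $y\le u$ and $\int u_T\,\mathrm d\pi_T\le\mathbb EZ_T$. Thus (12) and (17) give

$$
(1-\mathbb EZ_T)\log\frac1\delta\le1+\mathrm{KL}(\mu_0|\pi_0)+\int_Qfq .
$$

Letting $\delta\to0$ forces $\mathbb EZ_T=1$. So a solution exists, and Theorem 1 applies with a finite right-hand side.

**Statement 1 implies statement 2.** For $\delta\le1/2$ we have $y\log y\le u\log y+1$. This is clear if $y\ge1$. If $y<1$, then $u<2$, so $u\le2y$ and $(u-y)|\log y|\le y|\log y|\le1$.

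The inequality $yz\le y\log y+\exp(z)$ with $z=f_r/\Lambda_r$, together with (12), now yields

$$
\int f_ry_r\,\mathrm d\pi_r\le\Lambda_r\big(H_\delta(r)+3\big). \tag{18}
$$

Since $-1\le H_\delta\le\log(1/\delta)$, Gronwall's lemma applies to (17) and gives

$$
H_\delta(t)+3\le\big(\mathrm{KL}(\mu_0|\pi_0)+3\big)\exp\Big(\int_0^t\Lambda_r\,\mathrm dr\Big).
$$

Insert this in (18), integrate in time and let $\delta\downarrow0$. Monotone convergence gives $\int_Qfq<\infty$. A solution therefore exists, and $H_\delta(t)\uparrow\mathrm{KL}(\mu_t|\pi_t)$ proves the stated bound. ∎

### Examples

Throughout, $a=b$ and $w=0$.

**The setting of [12, 13].** Uniform dissipativity gives $\sup_t\int\exp(\varepsilon|x|^2)\,\mathrm d\pi_t<\infty$ for some $\varepsilon>0$. If $|g|\le C(1+|x|^2)$, statement 1 of Theorem 2 holds with constant $\Lambda$. So (2) holds from any time at which the divergence is finite. Only the bound on $g^-$ is used for statement 1.

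**Geometric tempering.** Let $p^0,p^1$ be *any* positive $C^1$ probability densities, and let $\lambda:[0,T]\to(0,1]$ be nondecreasing and absolutely continuous. Put

$$
V=\log\frac{p^1}{p^0},\qquad z(\lambda)=\int\exp(\lambda V)\,p^0,\qquad p_t=\frac{\exp(\lambda_tV)\,p^0}{z(\lambda_t)} .
$$

The function $\log z$ is convex and continuous on $[0,1]$, and $z\le1$. Hence $\zeta_t=\log z(\lambda_t)$ is absolutely continuous, and Assumption 1 holds with $g=\dot\lambda V-\dot\zeta$. Moreover,

$$
g^-\le\dot\lambda V^-+|\dot\zeta|,\qquad\int\exp(\lambda_0V^-)\,\mathrm d\pi_t\le1+\frac{z(\lambda_t-\lambda_0)}{z(\lambda_t)}\le1+\frac1{\min z}.
$$

By Jensen's inequality, statement 1 holds with $\Lambda=C(1+\dot\lambda+|\dot\zeta|)$ for large $C$. Whenever $\mathrm{KL}(\mu_0|\pi_0)<\infty$, the tempered dynamics therefore does not explode and satisfies (2). The Lipschitz and dissipativity conditions imposed on $p^0,p^1$ in [7, 13] are not needed for either conclusion.

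**The exponent $2$ cannot be lowered.** Let $d=1$ and $0<\alpha<1$, and take the fixed target $p=C|x|^\alpha\exp(-x^2/2)$. Then $b=\alpha/x-x$ lies in $L^r(\pi)$ for every $r<1+\alpha$. For small $\varepsilon>0$, the function

$$
u_t(x)=1-\tfrac12\operatorname{sgn}x+\varepsilon e^{-(1-\alpha)t}\operatorname{sgn}(x)|x|^{1-\alpha}+\varepsilon e^{-2t}(x^2-1-\alpha)
$$

is at least $1/4$ for $t\le T$, and $\int u_t\,\mathrm d\pi=1$. It solves $\partial_tu=u''+bu'$ for $x\ne0$. The flux $pu'$ is continuous at $0$, with value $j_t=C\varepsilon(1-\alpha)e^{-(1-\alpha)t}$.

Hence $q=up$ is a probability solution of the Fokker–Planck equation, with $b\in L^r(q)$ for $r<1+\alpha$. By the superposition principle [19], it is the marginal density of a weak solution of (1) with $E\int_0^T|b(X_t)|^r\mathrm dt<\infty$. Integration by parts on the two half-lines gives

$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t|\pi)=-\int\frac{|u_t'|^2}{u_t}\,\mathrm d\pi+j_t\log\frac{u_t(0-)}{u_t(0+)} .
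$$

The first term is $O(\varepsilon^2)$, while the second is positive and of order $\varepsilon$. So the divergence strictly *increases*, although the target does not move. Theorem 1 thus fails if the two requirements that $b$ be square integrable, locally under $\pi$ and along paths, are weakened to any exponent $r<2$.

**Exponential integrability cannot be lowered.** Let $\varphi_0,\varphi_1$ be densities with smooth square roots and disjoint compact supports. Take $T=1$ and

$$
p_t=(1-m_t)\varphi_0+m_t\varphi_1,\qquad m_t=\exp\big(-(1-t)^{-\vartheta}\big),\qquad m_1=0,
$$

where $\vartheta>0$. For $t<1$ the drift does not depend on time. Theorems 1 and 2, applied to the fixed target $\varphi_1$, give a solution with $\mu_t=\varphi_1\,\mathrm dx$ for all $t$. Therefore $\mathrm{KL}(\mu_t|\pi_t)=-\log m_t\to\infty$ as $t\to1$.

On the other hand, if $0<\alpha<1$ and $\vartheta>\alpha/(1-\alpha)$, then

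$$
\int\exp\big((g_t^-)^\alpha\big)\,\mathrm d\pi_t\le1+\exp\Big(\vartheta^\alpha(1-t)^{-\alpha(\vartheta+1)}-(1-t)^{-\vartheta}\Big)
$$

is bounded in $t$. So $\exp(z)$ in statement 1 cannot be replaced by $\exp(z^\alpha)$ for any $\alpha<1$. Choosing instead a Lipschitz weight $m_t\in(0,1)$ with a corner shows that "a.e." cannot be dropped from (4).
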